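# Hysteresis and a Discontinuous Percolation Curve for the Product Rule with Random Edge Death and a Large Fixed Number of Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Percolation models in which edges are both created and destroyed have been used to ask what type of phase transition a functional brain network undergoes in a seizure. Their explosive regime is represented by the Achlioptas product rule, whose transition under pure growth is continuous for every fixed number of choices. We show that edge turnover changes the type of the transition. Edges are born by the product rule among $\ell$ candidates, where $\ell$ is a sufficiently large constant, and die uniformly at random. Births and deaths nearly balance, so the edge density changes slowly. Throughout an explicit interval of densities, the largest component has $o(N)$ of the $N$ vertices when the interval is reached from the empty graph, and at least $(1-\ell^{-1/2})N$ when it is reached from high density. Both phases persist for exponentially many steps. As the net growth rate tends to zero, the largest component gains a positive fraction of the vertices, depending on $\ell$, while the number of edges changes by $o(N)$. The proofs rest on a bound for the number of bridges separating large parts of the graph. The two-choice case remains open.

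*Keywords: Achlioptas process, explosive percolation, birth and death of edges, metastability, first-order transition*

## 1 Introduction

During an epileptic seizure, coupling between brain regions can spread abruptly, and the associated functional network acquires a giant connected component (GCC). Viles et al. (2016) and Zhu et al. (2021) modeled this event as percolation in a graph whose edges are born and die. Zhu et al. developed a hidden Markov framework for inferring the type of the transition, with the Erdős–Rényi (ER) process as the classical type and the product rule (PR) as the explosive type.

In percolation theory, the basic distinction of type is between continuous and first-order transitions. The latter are marked by a jump, by competing long-lived phases, and by hysteresis. Achlioptas et al. (2009) conjectured that the product rule produces a jump. Riordan and Warnke (2012) disproved this: in a growing graph, no rule that selects among a fixed number of random edges can enlarge the GCC by a positive fraction of the vertices within $o(N)$ added edges.

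Discontinuous variants have since been obtained by letting the number of choices grow, by using global information, by using lattice geometry, or by selecting among vertices rather than edges; see D'Souza and Nagler (2015). Hysteresis has been examined numerically by pairing a growth rule with a separate reverse rule (Bastas et al. 2011; Choi et al. 2011; Park et al. 2020), and by coupling explosive percolation to a spin system (Angst et al. 2012). Bastas et al. found their loop to be a finite-size effect. We know of no earlier proof of hysteresis for the product rule with a bounded number of choices.

Alternative stable states are a recurring theme in the study of seizures (Kramer et al. 2012). It is therefore natural to ask whether a birth and death model built on the product rule can have a first-order transition at all. The models of Zhu et al. contain a regime with no counterpart under pure growth. When their birth and death rates are nearly equal, the edge set is renewed many times while its size hardly changes.

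In this paper we answer the question in that regime, for product-rule births with a large fixed number of candidates and uniformly random deaths. We prove that the process has a hysteresis loop, with no GCC on one branch and a GCC containing almost all vertices on the other. Both branches last for exponentially many steps. We also prove that, as the net growth rate vanishes, the size of the GCC jumps as a function of the edge density. The deaths involve no choice, so these effects come from the product rule together with turnover.

Section 2 defines the model. Section 3 states the results and describes the mechanism, and Section 4 discusses their scope. Complete proofs are in the Supplement that follows.

## 2 Model Definition

### 2.1 Birth and Death Percolation Model

Fix an integer $\ell\ge1$. We consider graphs $G_0,G_1,\dots$ on $N$ vertices, with $G_0$ empty, and write $C(v)$ for the component of $v$. Each step of the ***product rule process with random deaths*** is of one of two kinds.

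1. At a **birth**, $\ell$ candidates are drawn independently and uniformly from the non-edges. The first candidate $uv$ that minimizes $|C(u)||C(v)|$ is added.
2. At a **death**, a uniformly chosen edge is removed.

This combines the PR birth step of Zhu et al. (2021), with $\ell$ candidates in place of two, and their ER death step. We count time in steps and study the latent network only. Let $m_t$ be the number of edges of $G_t$, and put

$$\mu_t=\frac{m_t}{N},\qquad \rho_t=\frac1N\max_v|C(v)| .$$

### 2.2 Slow Schedules

The sequence $m_0,\dots,m_T$ records which steps are births. We call it the *schedule*. A deterministic schedule is ***$\eta$-slow*** if $m_t\le 2N$ for all $t$ and

$$|m_t-m_s|\le\eta\,(t-s+N)\qquad\text{for all } s<t. \tag{1}$$

The density may rise, fall or stay level, and it may move arbitrarily slowly.

In Zhu et al., the kinds of the steps form a Markov chain. A death is followed by a birth with probability $p$, a birth is followed by a death with probability $q$, and a birth is forced when the graph is empty. We call this the *$(p,q)$ schedule*. It does not depend on where the edges lie, so we may condition on it.

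For $\ell=1$ and any deterministic schedule, $G_t$ is uniform among graphs with $m_t$ edges. The ER process therefore has no memory of the route by which its density was reached.

## 3 The Phase Transition under Slow Schedules

### 3.1 Hysteresis

For an absolute constant $c_0>0$ specified in the proof, define

$$d_1=1-4\sqrt{\frac{\log\ell}{\ell}},\qquad d_2=1-\frac{c_0}{\sqrt\ell},\qquad d_3=1-\ell^{-0.53},\qquad d_4=1+\ell^{-0.53}.$$

For large $\ell$ we have $d_1<d_2<d_3<1<d_4$.

**Theorem 3.1.** *There is an absolute constant $\ell_0$ such that every fixed $\ell\ge\ell_0$ admits an $\eta>0$ with the following property. For each $\delta>0$ there are $D,c>0$ such that, for all large $N$ and every $\eta$-slow schedule of length $T\le e^{cN}$, with probability at least $1-e^{-cN}$ the following hold for all $0\le s\le t\le T$.*

*(a) Suppose that $\mu\le d_3$ on $[s,t]$, and that either $s=0$, or $s\ge DN$ and $\mu\le d_1$ on $[s-DN,s]$. Then $\rho_t\le\delta$.*

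*(b) Suppose that $\mu_s\ge d_4$ and $\mu\ge d_2$ on $[s,t]$. Then $\rho_t\ge1-\ell^{-1/2}$.*

*(c) Suppose that $\mu\ge1-2\ell^{-0.53}$ and $1-\ell^{-0.48}\le\rho<1-\ell^{-1/2}$ on $[s,t]$. Then $t-s<N$.*

The proof is given in Sections S1–S5 of the Supplement. Parts (a) and (b) describe a loop, summarized in Table 1. After its last stage the loop can be traversed again.

| Stage | Edge density | Fraction in the largest component |
|---|---|---|
| 1 | raised from $0$ to $d_3$ | at most $\delta$ throughout |
| 2 | raised to $d_4$ | reaches at least $1-\ell^{-1/2}$ |
| 3 | lowered to $d_2$ | at least $1-\ell^{-1/2}$ throughout |
| 4 | lowered to $d_1$ and held for $DN$ steps | returns to at most $\delta$ |

*Table 1: The hysteresis loop. Every density in $[d_2,d_3]$ is visited in both Stage 1 and Stage 3.*

### 3.2 Discontinuity of the Percolation Curve

Part (c) says that the GCC crosses a certain range of sizes within $N$ steps, however slowly the density moves. This produces a jump.

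**Theorem 3.2.** *Fix $\ell\ge\ell_0$ and $q\in(0,1)$. Let $p=p_N$ satisfy $p-q\ge N^{-1/2}$ and $p-q\to0$, and run the $(p,q)$ schedule until there are $2N$ edges. With probability tending to one there are steps $t_1<t_2$ such that*

$$\rho_{t_1}<1-\ell^{-0.48},\qquad \rho_{t_2}\ge1-\ell^{-1/2},\qquad \max_{t_1\le t\le t_2}|m_t-m_{t_1}|=o(N).$$

*In particular, there is no continuous function $\varphi$ on $[0,2]$ for which $\max_t|\rho_t-\varphi(\mu_t)|\to0$ in probability.*

The proof is in Section S6. The jump is measured against the number of edges present, and we do not claim that it takes $o(N)$ steps. Under pure growth the two measures coincide, and Theorem 7 of Riordan and Warnke (2012) excludes such a jump.

### 3.3 Time to Reach Stationarity

**Corollary 3.3.** *Fix $\ell\ge\ell_0$ and $d\in(d_2,d_3)$. Consider the Markov chain on graphs with $\lfloor dN\rfloor$ edges in which each move is a birth followed by a death. Its total variation mixing time is at least $e^{cN}$, for some $c>0$ and all large $N$.*

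This is also proved in Section S6.

### 3.4 The Mechanism

The following description is informal and is not used in the proofs. At density $1-\varepsilon$ there are at least $\varepsilon N$ components, so small pieces are plentiful.

Suppose first that most vertices lie in components of moderate size. When $\ell\varepsilon$ is large, the product rule almost always has the option of attaching a small piece to one of them, and it prefers this to merging two of them. Deaths keep the moderate components from growing, and no GCC forms.

Suppose instead that most vertices lie in a GCC. Attaching a piece to it gives a product of order $N$, so mergers between pieces now take priority. Fragments cut from the GCC combine rapidly and return to it.

Both arguments need deaths to produce large fragments only rarely. Lemma S2 provides this. It shows that only $O(Nj^{-1/8})$ bridges have at least $j$ vertices on each side, with a constant that does not depend on $\ell$ or on the schedule.

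## 4 Discussion

For a large fixed number of choices, random edge death turns the continuous transition of the product rule into one with hysteresis, exponentially long-lived phases and a jump. In these models the edge density does not determine whether a GCC is present. A temporary rise in density can create a GCC that remains after the rise has been reversed, which cannot happen under ER dynamics.

This suggests comparing the rising and falling parts of a network time series when inferring the type of a transition. Zhu et al. (2021) test on rising segments only. Corollary 3.3 also shows that a level edge density need not indicate stationarity. Our results concern the latent model as $N\to\infty$, and we make no claim about clinical data.

Several questions remain. The constant $\ell_0$ given by the proof is very large, and the case $\ell=2$ is open. The proof uses the independence of deaths from the shape of the graph, so it does not cover the product-rule death step of Viles et al. (2016). Finally, the loop has height close to one, but the jump we establish has height only $\ell^{-0.48}-\ell^{-1/2}$. We do not determine whether the whole rise from $o(N)$ happens in a single jump.

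# Supplementary Materials

## S1 Notation and a Drift Lemma

Throughout, $\ell$ is sufficiently large, and a *constant* is a quantity independent of $N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$ for large $N$, where $c>0$ does not depend on the schedule or on the times involved. After decreasing $c$, finitely many such statements hold simultaneously at all times and pairs of times up to $e^{cN}$. We use this without further comment.

Since $m\le2N$, the candidates at a birth are within total variation distance $O(1/N)$ of $\ell$ independent pairs of independent uniform vertices. We compute with the latter. All our one-step changes are bounded by constants, so the error is $o(1)$ uniformly. The selected candidate is called the *winner*.

Let $X(k)$ be the fraction of vertices in components of size at most $k$. For real $i\ge1$ put

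$$\Theta_i=\sum_C\min(|C|,i),\qquad S=m-N+\Theta_1,$$

where the sum is over components. Thus $\Theta_1$ is the number of components, and $S$ is the number of edges outside a spanning forest. Adding an edge never increases $\Theta_i$. We have $NX(i)\le\Theta_i\le NX(k)+Ni/k$ for every $k$, so

$$\Theta_i\ge aN\quad\Longrightarrow\quad X(2i/a)\ge a/2. \tag{2}$$

For a function $f$ of the graph, let $\Delta^+f$ and $\Delta^-f$ be its expected changes at a birth and at a death.

**Lemma S1.** *Suppose that one edge changes $f$ by at most a constant $\Lambda$. Let $\kappa,\zeta>0$, and let the schedule be $\eta$-slow with $\eta\le\min(\kappa,\zeta)/(4\Lambda+4)$. Then w.o.p. the following holds for all $s\le t$ and all $a_+,a_-\in[-\Lambda,\Lambda]$ with $a_++a_-\le-\kappa$. If $\Delta^\pm f\le a_\pm$ at each of $G_s,\dots,G_{t-1}$, then*

$$f(G_t)\le f(G_s)+\tfrac14(a_++a_-)(t-s)+\zeta N .$$

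*Proof.* Put $n=t-s$. By Azuma's inequality, w.o.p. $f(G_t)-f(G_s)$ exceeds the sum of its conditional expected increments by at most $\eta(n+N)$. Under the hypothesis, that sum is at most

$$\tfrac12(a_++a_-)n+\tfrac12(a_+-a_-)(m_t-m_s)\le\tfrac12(a_++a_-)n+\Lambda\eta(n+N).$$

Finally, $(\Lambda+1)\eta(n+N)\le\kappa n/4+\zeta N$. ∎

We apply this lemma to finitely many functions, with $\Lambda$ and $\kappa$ depending only on $\ell$. We take $\zeta$, and then $\eta$, sufficiently small in terms of $\ell$.

## S2 Bridges that Separate Large Pieces

Call an edge of a forest *$j$-central* if its removal splits its tree into two parts, each with at least $j$ vertices.

We use the following device several times. Label the edges in order of birth. Each death removes a uniformly chosen label among those present, so the sequence of removed labels can be generated in advance. Given this sequence, each birth still has its original conditional law. For a fixed time $t$, the births whose labels are present at time $t$ are then deterministic. We call them the *survivors*. There are $m_t\le2N$ of them, and inserting them in order of birth builds $G_t$ without any deletions.

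Distances in trees glued at uniform points have been studied by Curien and Haas (2017) and Sénizergues (2019). Here the pieces to be glued are chosen adaptively, and we use a supermartingale that is unaffected by this choice.

**Lemma S2.** *Fix an integer $j\ge1$. For any schedule with $m\le2N$ and any $t$, w.o.p. $G_t$ has a spanning forest with at most $17Nj^{-1/8}$ edges that are $j$-central.*

*Proof.* Put $J=\lceil j^{7/8}\rceil\le j$ and condition on the removed labels. We partition the vertices into *blocks*, starting from singletons. A block is *small* if it has fewer than $J$ vertices, and *big* otherwise. When a survivor joins two distinct small blocks, we merge them along that edge. Other edges leave the blocks unchanged. Each block is a tree with fewer than $2J$ vertices, and at each step it lies in a single component of the current graph.

*Step 1: distances within blocks.* Let $d(u,v)$ be the number of vertices on the path from $u$ to $v$ in their block, and set

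$$M(B)=|B|^{-2}\sum_{u,v\in B}d(u,v)^{3/2}.$$

The probability that a given pair wins depends only on the sizes of its components. Hence, given that blocks $A$ and $B$ are merged, the endpoints are independent and uniform in $A$ and $B$.

Write $\alpha=|A|/(|A|+|B|)$ and $\beta=1-\alpha$. Convexity gives $(x+x')^{3/2}\le\alpha^{-1/2}x^{3/2}+\beta^{-1/2}x'^{3/2}$. Applying this to the paths that use the new edge, we obtain

$$E\,M(A\cup B)\le(\alpha^2+2\beta\sqrt\alpha)M(A)+(\beta^2+2\alpha\sqrt\beta)M(B)\le M(A)+M(B).$$

The last inequality uses $2\sqrt\alpha\le1+\alpha$ and $2\sqrt\beta\le1+\beta$.

So $\sum_BM(B)$ starts at $N$, has bounded increments, and has expected increment at most $o(1)$ at each survivor. By Azuma's inequality, w.o.p. its final value is at most $2N$.

Let $h_B=\max_{u,v\in B}d(u,v)$. For each $u\in B$, at least $h_B/2$ vertices $v$ of a longest path satisfy $d(u,v)\ge h_B/4$. Therefore $M(B)\ge h_B^{5/2}/(16|B|)$, and w.o.p.

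$$\sum_Bh_B^{5/2}\le64JN. \tag{3}$$

*Step 2: links between blocks.* Extend the final blocks to a spanning forest of $G_t$, and call the additional edges *links*. No link joins two small blocks, because it would have merged them when it was born.

Call a small block *pendant* if it meets at most one link. Contract all blocks and discard the pendant ones, obtaining a forest $\Gamma$. Suppose that $\Gamma$ has $n_1\le N/J$ big blocks and $n_2$ small ones. Every small block in $\Gamma$ has at least two neighbors, all big. Hence $2n_2\le e(\Gamma)\le n_1+n_2$, which gives $e(\Gamma)\le2N/J$. If $r_B$ is the degree of $B$ in $\Gamma$, then $\sum_Br_B\le4N/J$.

*Step 3: counting central edges.* No edge of a pendant block is $j$-central, and neither is its link.

For $B\in\Gamma$, consider the subtree of $B$ spanned by the endpoints of its $r_B$ links in $\Gamma$. It has at most $\min(2J,r_Bh_B)$ edges. By Hölder's inequality and (3), the total number of edges in these subtrees is at most

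$$(2J)^{2/7}\sum_B(r_Bh_B)^{5/7}\le(2J)^{2/7}(4N/J)^{5/7}(64JN)^{2/7}\le11NJ^{-1/7}.$$

Any other edge of $B$ has one side contained in the union of $B$ and the pendant blocks attached to it. These unions are disjoint, so at most $N/j$ of them have $j$ or more vertices. They account for at most $2JN/j$ further central edges. The total is at most

$$2N/J+11NJ^{-1/7}+2JN/j\le17Nj^{-1/8}.\qquad∎$$

A bridge of $G_t$ belongs to every spanning forest and has the same two sides there. Removing a bridge with sides of sizes $a$ and $b$ increases $\Theta_i$ by at most $\min(a,b,i)$. Removing any other edge leaves $\Theta_i$ unchanged. Thus, for each fixed $i$, w.o.p.

$$\Delta^-\Theta_i\le\frac{17N}{m}\int_0^iu^{-1/8}\,du\le\frac{20N}{m}\,i^{7/8}. \tag{4}$$

## S3 Cycles and the Number of Components

Removing an edge that lies on a cycle lowers $S$ by one, and there are at least $S$ such edges. Hence

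$$\Delta^-S\le-S/m. \tag{5}$$

For constants $i$ and $a>0$, we also have

$$\Theta_i\ge aN\quad\Longrightarrow\quad\Delta^+S\le2e^{-\ell a}. \tag{6}$$

To see this, put $k=2i/a$. By (2), except with probability $e^{-\ell a}$, some candidate has an endpoint in a component of size at most $k$. The winner then has product at most $kN$. It can raise $S$ only by lying inside a component of size at most $\sqrt{kN}$, and the probability that any candidate does so is $o(1)$.

From now on, $\theta=\ell^{-2/3}$.

**Lemma S3.** *W.o.p., $\min(\Theta_1,S)\le2\theta N$ at all times. Consequently $\Theta_1\le(N-m)_++2\theta N$.*

*Proof.* Suppose the minimum exceeds $2\theta N$ at time $t$. Let $s-1$ be the last earlier time at which it is at most $\theta N$. Such a time exists because $S(G_0)=0$.

On $[s,t]$, (5) and (6) give $\Delta^+S\le2e^{-\ell\theta}$ and $\Delta^-S\le-\theta/2$. By Lemma S1, $S$ increases over this interval by at most $\zeta N-\kappa(t-s)/4$. By (1), $\Theta_1=S+N-m$ then increases by at most $2\zeta N$. The minimum at time $t$ is therefore at most $\theta N+1+2\zeta N$, a contradiction. The second assertion follows from $\Theta_1-S=N-m$. ∎

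## S4 Proof of Theorem 3.1(b) and (c)

We first show that large components join into one, even while deaths continue. The last step is the classical sprinkling argument, in a form close to Lemma 6 of Riordan and Warnke (2012).

**Lemma S4.** *Let $K$ be sufficiently large in terms of $\ell$, let $\lambda=\lfloor K^{-15/16}N\rfloor$, and suppose $\eta\le K^{-15/16}/100$. If $\mu_t\ge3/4$, then w.o.p.*

$$\rho_{t+\lambda}\ge1-\frac{\Theta_K(G_t)}N-\frac1{2\sqrt\ell}.$$

*Proof.* We may assume $\lambda\le\theta N$. Let $F$ be the spanning subgraph of $G_t$ formed by the edges whose labels survive to time $t+\lambda$. It arises by deleting a uniformly random set of at most $\lambda$ edges. By deleting further edges, we obtain a subgraph of $F$ distributed as the result of $\lambda$ consecutive deaths after time $t$.

Bound (4) applies to that schedule too, since Lemma S2 does not require slowness. With Azuma's inequality it gives, w.o.p.,

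$$\Theta_K(F)\le\Theta_K(G_t)+41K^{7/8}\lambda\le\Theta_K(G_t)+41K^{-1/16}N .$$

By (1), at least $0.45\lambda$ of the steps in $(t,t+\lambda]$ are births. Each death in this period removes one of these new edges with probability at most $2\lambda/N\le1/20$. So w.o.p. at least $\lambda/3$ of them survive. Condition on the removed labels and on the history up to time $t$.

Let $U$ be the union of the components of $F$ with more than $K$ vertices, so that $|U|\ge N-\Theta_K(F)$. Put $z=1/(10\sqrt\ell)$. Consider a division of these components into two classes, each covering at least $zN$ vertices. At each birth, all candidates cross the division with probability at least $z^{2\ell}$. The probability that some such division is crossed by no surviving birth is at most

$$2^{N/K}\exp(-z^{2\ell}\lambda/3),$$

which is exponentially small when $K$ is large.

If every such division is crossed, some component of $G_{t+\lambda}$ contains at least $|U|-3zN$ vertices of $U$. Indeed, otherwise we could collect the intersections of components with $U$, largest first, until they cover $zN$ vertices, and obtain an uncrossed division. Finally, $3z+41K^{-1/16}\le1/(2\sqrt\ell)$ for large $K$. ∎

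### Choice of scales

Call the numbers $i_0(3/2)^n$, $n\ge0$, *scales*. Choose the absolute constant $i_0$ so large that

$$2\sum_{\text{scales }i}i^{-1/20}\le\frac14,\qquad\text{and}\qquad 40\,i^{7/8}\le\min\Big(\frac{i^{9/10}}{10},\frac i{60}\Big)\ \text{ for all }i\ge i_0 . \tag{7}$$

Set $c_0=i_0^{-2}$. Choose a scale $I=I(\ell)$ such that the sum of $2i^{-1/(20\ell)}$ over scales $i>I$ is at most $1/(4\sqrt\ell)$. Define

$$x_i=\begin{cases}\ell^{-1/2}\,i^{-1/20},&i\le I,\\ i^{-1/(20\ell)},&i>I,\end{cases}\qquad\qquad b_i=2\sum_{\text{scales }i'\le i}x_{i'}\le\frac1{2\sqrt\ell}.$$

Finally, fix a scale $K\ge(I/x_I)^2$ that is large enough for Lemma S4. Call a graph *consolidated* if $\Theta_i\le b_iN$ for every scale $i\le K$.

**Lemma S5.** *W.o.p., if $\Theta_K(G_r)\le\theta N$ and $\mu\ge d_2$ on $[r,t]$, then the graph is consolidated throughout $[r,t]$.*

*Proof.* We first claim that, in a consolidated graph and for a scale $i_0<i\le K$,

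$$\Theta_i>(b_i-x_i)N\quad\Longrightarrow\quad\Delta^+\Theta_i\le-i^{9/10}/5. \tag{8}$$

The hypothesis gives $\Theta_i-\Theta_{2i/3}>x_iN$. Only components larger than $2i/3$ contribute to this difference, and each contributes at most $i/3$. So there are at least $3x_iN/i$ of them. At most $x_iN/i$ are larger than $i/x_i$. Hence the set $U$ of vertices in components with sizes in $(2i/3,\,i/x_i]$ satisfies $|U|\ge x_iN$.

Joining two distinct components within $U$ lowers $\Theta_i$ by at least $i/3$. The probability that some candidate lies inside a single such component is $o(1)$. It remains to bound below the probability that both ends of the winner lie in $U$.

Suppose $i\le I$, so that $(i/x_i)^2\le K$. A candidate with both ends in $U$ wins if each other candidate has an endpoint in a component larger than $K$. Since $X(K)\le b_K\le1/(2\sqrt\ell)$, the probability is at least

$$\ell x_i^2\Big(1-\frac1{4\ell}\Big)^{\ell-1}\ge\frac34\,i^{-1/10}.$$

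If $i>I$, all candidates have both ends in $U$ with probability at least $x_i^{2\ell}=i^{-1/10}$. This proves (8).

At time $r$ we have $\Theta_i\le\theta N\le(b_i-x_i)N$ for every scale $i\le K$. Suppose that consolidation first fails at a time $t'\le t$, at scale $i$. Lemma S3 gives

$$\Theta_{i_0}\le i_0\Theta_1\le i_0\big(c_0\ell^{-1/2}+2\theta\big)N\le b_{i_0}N,$$

so $i>i_0$. Let $s-1$ be the last time before $t'$ with $\Theta_i\le(b_i-x_i)N$. On $[s,t'-1]$ the bound (8) applies, and (4) and (7) give $\Delta^-\Theta_i\le i^{9/10}/10$. By Lemma S1,

$$\Theta_i(G_{t'})\le(b_i-x_i)N+i+\zeta N<b_iN,$$

a contradiction. ∎

### Proof of part (b)

Let $r_0$ be the last time before $s$ with $m=N$. Let $r_1$ be the first time after $r_0$ with $m\ge(1+4\theta)N$. Since $\mu_s\ge d_4$, we have $s-r_1\ge\theta N\ge\lambda$.

At time $r_0$ we have $S=\Theta_1\le2\theta N$ by Lemma S3. At time $r_1$ we have $S\ge4\theta N$. If $\Theta_K>\theta N$ throughout $[r_0,r_1]$, then (5), (6) and Lemma S1, applied after the last time at which $S\le2\theta N$, exclude this increase. So $\Theta_K(G_r)\le\theta N$ for some $r\in[r_0,r_1]$.

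The density is at least $d_2$ on $[r,t]$, and $t-\lambda\ge r$. Lemma S5 gives $\Theta_K(G_{t-\lambda})\le N/(2\sqrt\ell)$, and Lemma S4 gives $\rho_t\ge1-\ell^{-1/2}$. ∎

### Proof of part (c)

We may assume $t-s\ge\lambda$. Consider any time in $[s,t-\lambda]$. By Lemma S4, $\Theta_K>N/(2\sqrt\ell)$. With $k=4K\sqrt\ell$ we then have

$$X(k)\ge\frac1{4\sqrt\ell},\qquad X(i_0)\le3i_0\ell^{-0.53},\qquad X(k^2)\le\ell^{-0.48}.$$

These follow from (2), Lemma S3 and the lower bound on $\rho$, respectively.

At least $N/(5\sqrt\ell)$ vertices therefore lie in components with sizes in $(i_0,k]$. With probability at least $1-e^{-1/25}>1/26$, some candidate has both ends among them. In that case both ends of the winner lie in components of size at most $k^2$.

The probability that any candidate joins a component of size at most $i_0$ to one of size at most $k^2$ is at most

$$2\ell X(i_0)X(k^2)\le6i_0\ell^{-0.01}.$$

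So, for large $\ell$, a birth merges two distinct components larger than $i_0$ with probability at least $1/30$. Hence $\Delta^+\Theta_{i_0}\le-i_0/30$. By (4) and (7), $\Delta^-\Theta_{i_0}\le i_0/60$.

Since $0\le\Theta_{i_0}\le N$, Lemma S1 yields $t-\lambda-s\le480N/i_0<N/2$. As $\lambda\le\theta N$, we conclude that $t-s<N$. ∎

## S5 Proof of Theorem 3.1(a)

In this section put

$$\varepsilon=\ell^{-0.53},\qquad y=2\big\lfloor e^{\ell\varepsilon/5}/2\big\rfloor,\qquad R=\lfloor\ell^{0.465}\rfloor,\qquad V=\sum_C(|C|-y)_+=N-\Theta_y .$$

We show that deaths remove mass quickly from components larger than $y$. We deduce that half the vertices remain in components of size at most $2y$, and then that there is no GCC.

**Lemma S6.** *W.o.p., whenever $S\le4e^{-\ell\varepsilon}N$ and $V\ge N/10$, we have $\Delta^-V\le-RN/(20m)$.*

*Proof.* First, w.o.p. every set of $a\ge e^{-\ell}N$ vertices meets at most $40\ell a$ edges. Indeed, each of the at most $2N$ survivors meets a given set of size $a$ with conditional probability at most $3\ell a/N$. The probability that $40\ell a$ of them do so is at most $(6e/40)^{40\ell a}\le2^{-40\ell a}$. There are at most $(eN/a)^a\le e^{(\ell+1)a}$ such sets, so a union bound applies.

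Take the spanning forest of Lemma S2 with $j=y/2$. Root each tree with more than $y$ vertices at a centroid, and let $T_v$ be the subtree below and including $v$. Let $Z$ consist of the vertices $v$ in these trees for which at least one of the following holds:

- $v$ is a root;
- $|T_v|\ge j$;
- $T_v$ contains an endpoint of an edge outside the forest.

For a non-root $v$ with $|T_v|\ge j$, the edge above $v$ is $j$-central. Each vertex belongs to fewer than $j$ subtrees $T_v$ of size less than $j$. Therefore

$$|Z|\le N/y+17Nj^{-1/8}+2Sj\le20Ny^{-1/8}.$$

Enlarge $Z$ to a set of size $\lceil20Ny^{-1/8}\rceil\ge e^{-\ell}N$ and apply the first paragraph $R$ times. The number of vertices within distance $R$ of $Z$ is at most

$$(41\ell)^R\,\lceil20Ny^{-1/8}\rceil\le N/20,$$

since $R\log(41\ell)=o(\ell^{0.47})$ as $\ell\to\infty$.

If $v\notin Z$ lies in a component $C$ larger than $y$, the edge above $v$ is a bridge. Its removal lowers $V$ by

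$$\min(|T_v|,\,|C|-y)\ge\sum_{u\in T_v}w(u),\qquad\text{where } w(u)=\big(1-y/|C(u)|\big)_+ .$$

The weights $w(u)$ are at most one and sum to $V$. A vertex of positive weight at distance more than $R$ from $Z$ lies in at least $R$ of these subtrees. No deletion increases $V$. Summing over all edges, the total decrease is at least $R(V-N/20)\ge RN/20$. ∎

Now define

$$g=8/\varepsilon,\qquad f=V+\min(\Theta_g,\,N/10).$$

The second term offsets the gain in $V$ when a small piece is attached to a large component.

**Lemma S7.** *W.o.p., if $f(G_r)\le N/5$, $S(G_r)\le3e^{-\ell\varepsilon}N$ and $\mu\le d_3$ on $[r,t]$, then $X(2y)\ge1/2$ on $[r,t]$.*

*Proof.* On this interval $\Theta_1\ge N-m\ge\varepsilon N$. By (5) and (6),

$$\Delta^+S\le2e^{-\ell\varepsilon},\qquad\text{and}\qquad\Delta^-S\le-3e^{-\ell\varepsilon}\ \text{ whenever }S>3e^{-\ell\varepsilon}N. \tag{9}$$

Lemma S1 therefore keeps $S$ below $4e^{-\ell\varepsilon}N$ throughout.

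Components larger than $2y$ cover at most $2V$ vertices. So $f\le N/4$ implies $X(2y)\ge1/2$, and it suffices to prove that $f\le N/4$ throughout. By Lemma S1, applied after the last time at which $f\le N/5$, this follows once we show that

$$\Delta^+f\le1\quad\text{and}\quad\Delta^-f\le-2\qquad\text{whenever }N/5<f\le N/4 .$$

*Births when $\Theta_g\le N/10$.* We have $X(2/\varepsilon)\ge\varepsilon/2$ by (2), and $X(2y)\ge1/2$. Except with probability $e^{-\ell\varepsilon/4}$, the winner therefore has product at most $4y/\varepsilon$. Suppose such a winner increases $V$, by joining components of sizes $a\le b$. Then $b>y/2\ge g$, and hence $a<g$. So $V$ increases by at most $a$, while $\Theta_g$ decreases by exactly $a$. Thus $f$ does not increase.

*Births when $\Theta_g>N/10$.* By (2), $X(20g)\ge1/20$. Except with probability $e^{-\ell/400}\le e^{-\ell\varepsilon/4}$, the winner has product at most $400g^2<y-1$. It then leaves $V$ unchanged, and $f$ does not increase.

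A birth raises $f$ by at most $y$. In both cases, therefore, $\Delta^+f\le ye^{-\ell\varepsilon/4}+o(1)\le1$.

*Deaths.* Since $f>N/5$, we have $V\ge N/10$. By (4) and Lemma S6,

$$\Delta^-f\le\frac Nm\Big(20g^{7/8}-\frac R{20}\Big)\le-2,$$

because $g^{7/8}\le8\ell^{0.464}$, $R=\lfloor\ell^{0.465}\rfloor$ and $m\le N$. ∎

For $H\ge1$, define the truncated susceptibility $\chi_H=N^{-1}\sum_v\min(|C(v)|,H)$.

**Lemma S8.** *Let $k\ge2$ and $x\in(0,1)$ be constants with $64\ell k^4(1-x^2)^{\ell-1}\le1$. For each constant $H$ there is a constant $D_H$ such that w.o.p. the following holds. If $m\le N$ and $X(k)\ge x$ on $[r,t]$, and either $r=0$ or $t-r\ge D_HN$, then $\chi_H(G_t)\le4k^2$.*

*Proof.* The claim is trivial for $H\le4k^2$. We deduce it for $H$ from the claim for $H/2$.

Put $r'=0$ if $r=0$, and $r'=r+D_{H/2}N$ otherwise. On $[r',t]$ we have $\chi_H\le2\chi_{H/2}\le8k^2$.

Call an edge *old* if it was born by time $r'$. There are no old edges if $r=0$. Otherwise take $D_H=D_{H/2}+9H^2$. By (1), at least $3H^2N$ deaths occur in $(r',t]$. While more than $N/H^2$ old edges remain, each death removes one with probability at least $H^{-2}$. So w.o.p. at most $N/H^2$ old edges remain at time $t$.

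For a pair whose endpoints lie in components of sizes $a$ and $b$, let $\xi=\min(a,H)\min(b,H)$. Consider a birth from a graph with $X(k)\ge x$ and $\chi_H\le8k^2$. The winner has $\xi\le k^2$ unless no candidate has both ends in components of size at most $k$. In the latter case we bound its value by the sum over all candidates. This gives

$$E\,\xi\le k^2+\ell\chi_H^2(1-x^2)^{\ell-1}+o(1)\le k^2+1+o(1).$$

Condition on the removed labels and apply Azuma's inequality to the at most $N$ survivors. W.o.p., the sum of $\xi$ over survivors born from such graphs is at most $(k^2+2)N$. These include all survivors that are not old. The old ones contribute at most $H^2\cdot N/H^2=N$.

Let $\psi(a)=a^2$ for $a\le H$, and $\psi(a)=2Ha-H^2$ for $a\ge H$. Then $\psi(a)\ge a\min(a,H)$. Since $\psi''=2\cdot\mathbf 1_{[0,H)}$,

$$\psi(a+b)-\psi(a)-\psi(b)\le2\min(a,H)\min(b,H).$$

Build $G_t$ by inserting the survivors in order of birth. The components joined at an insertion are contained in the components that the edge met when it was born. Each insertion therefore raises $\sum_C\psi(|C|)$ by at most $2\xi$. Hence

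$$\chi_H(G_t)\le1+2(k^2+3)\le4k^2 .\qquad∎$$

This proof requires only $\eta\le1/6$, so the choice of $\eta$ does not depend on $H$.

### Proof of part (a)

We first find a time $r$ at which the initial conditions of Lemma S7 hold. If $s=0$, take $r=0$, where $f=N/10$ and $S=0$.

Otherwise, put $x=(1-d_1)/2$ and $k=1/x$. By (2), $X(k)\ge x$ on $[s-DN,s]$. Since $x^2=4\log\ell/\ell$, the condition on $k$ and $x$ in Lemma S8 holds. For large $D$, that lemma gives $\chi_y\le4k^2\le\ell$ on $[s-2DN/3,\,s]$. On this interval $V\le N\chi_y/y\le N/10$, and so $f\le N/5$.

The bounds (9) hold there too, and $0\le S\le N$. For large $D$, Lemma S1 therefore gives a time $r\in[s-2DN/3,\,s-DN/3]$ with $S\le3e^{-\ell\varepsilon}N$.

In both cases, Lemma S7 yields $X(2y)\ge1/2$ on $[r,t]$. Since $\log y=o(\ell)$, Lemma S8 applies with $k=2y$ and $x=1/2$. Take $H=16y^2/\delta$ and $D\ge3D_H$. Then $\chi_H(G_t)\le16y^2$.

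If $\rho_t>\delta$ and $N$ is large, the largest component alone gives $\chi_H(G_t)\ge\rho_tH>16y^2$. Hence $\rho_t\le\delta$. This completes the proof of Theorem 3.1. ∎

## S6 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Let $v=(p-q)/(p+q)$ and $\sigma_t=m_t-m_{t-1}$, with $\sigma_0=-1$. The process

$$m_t-vt+\frac{1-p-q}{p+q}\,\sigma_t$$

has bounded increments. Its expected increment is zero when $m_t>0$, and is $2(1-p)/(p+q)\ge0$ when $m_t=0$.

Apply Azuma's inequality, starting after the last visit of $m$ to zero when bounding from above. With probability tending to one,

$$|m_t-m_s-v(t-s)|\le2\sqrt{t-s}\,\log N \tag{10}$$

for all $s<t\le N^2$ up to the time at which $m$ reaches $2N$.

We have $v\to0$ and $v\ge N^{-1/2}/2$. So (10) implies that $m$ reaches $2N$ before step $N^2$, and that the schedule is $\eta$-slow. It also implies that $m$ never falls more than $v^{-1}\log^2N=o(N)$ below its running maximum. Condition on such a schedule and apply Theorem 3.1 with $\delta=1/2$.

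By part (b), there is a first time $t_2$ with $\rho\ge1-\ell^{-1/2}$. Let $t_1$ be the last earlier time with $\rho<1-\ell^{-0.48}$. At any time strictly between them, $\rho>1/2$. By part (a), the density has then already exceeded $d_3$, so it is at least $d_3-o(1)\ge1-2\ell^{-0.53}$.

Part (c) now gives $t_2-t_1\le N+1$. By (10), $m$ varies by $o(N)$ on $[t_1,t_2]$. The last assertion follows because a continuous function on $[0,2]$ is uniformly continuous. ∎

*Proof of Corollary 3.3.* Any non-edge can be added, since all candidates may coincide, and any edge can then be removed. So the chain is irreducible and aperiodic.

Choose two $\eta$-slow schedules of length $O(N)$ that end with $\lfloor dN\rfloor$ edges. The first stays below density $d_3$. The second reaches $d_4$ and afterwards stays above $d_2$. Continue both by alternating births and deaths.

By Theorem 3.1 with $\delta=1/4$, w.o.p. $\rho\le1/4$ in the first process and $\rho\ge1/2$ in the second, for exponentially many moves. During this time their laws are at total variation distance $1-o(1)$. At least one of them is therefore at distance more than $1/4$ from the stationary law. ∎
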